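# Sharp convergence orders of constrained Levenberg–Marquardt methods with approximate data

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a smooth system $H(x)=0$ with a convex constraint and a local error bound. At the level of inexactness found by Behling and Fischer, the Levenberg–Marquardt method has the same guaranteed order with and without constraints. We show that errors in the function values may exceed this level, and that the agreement then ends. For regularization parameters of size $\|H\|^\beta$, $\beta\in(0,2]$, and errors of size $\|H\|^\gamma$, $\gamma\in(1,2]$, we determine when local convergence is guaranteed and find the worst-case superlinear orders. Unconstrained, polyhedral and general convex problems give three different answers. For $\beta=1$ the iterates have Q-order $\gamma$ in the first two classes. In the third class this is guaranteed only for $\gamma\ge 4/3$, and even Q-linear convergence can fail if $\gamma<(1+\sqrt7)/3$. If $\gamma\le(1+\beta)/2$, one redundant sign constraint can make the method cycle arbitrarily close to a solution.

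**Keywords** Constrained equation · Levenberg–Marquardt method · Approximate data · Error bound · Worst-case convergence order

## 1 Introduction

We are concerned with the constrained equation

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz continuous derivative and $\Omega\subseteq\mathbb R^n$ is closed and convex. Solutions need not be isolated. For $\Omega=\mathbb R^n$, a local error bound suffices for quadratic convergence of the Levenberg–Marquardt method [8,16]. Convex constraints were included in [13]. A survey is given in [9].

At an iterate $s\in\Omega$, the inexact constrained method solves

$$\tfrac12\|H(s)+\nabla H(s)^\top(x-s)\|^2+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega, \tag{2}$$

with $\alpha=\|H(s)\|^\beta$, $\beta\in(0,2]$, and a perturbation $\pi$. Under the error bound, Behling and Fischer [1] proved the Q-order $\min\{1+\beta,2\}$ for $\|\pi\|=O(\|H(s)\|^{1+\beta})$. Thus the unconstrained results in [4,10] extend to convex constraints without loss. They also gave an example in which perturbations of size $\|H(s)\|^{\beta+\eta}$, $\eta\in(0,1)$, limit the order to $\min\{\beta+\eta,2\eta\}$. For arbitrary $\pi$ their level is therefore sharp.

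One source of inexactness named in [1] is approximate data. Suppose that only $H(s)+e$ is available, where

$$\|e\|\le c\,\|H(s)\|^\gamma. \tag{3}$$

This amounts to $\pi=\nabla H(s)e$ in (2), so that [1] requires $\gamma\ge1+\beta$ in general. We ask how far $\gamma$ can be lowered, and whether constraints remain harmless when it is.

For $\gamma\in(1,2]$ both questions are answered by the exponent $\lambda$ in Table 1.

**Table 1** The exponent $\lambda$

| Class | $\gamma\le\beta$ | $\gamma>\beta$ |
|---|---|---|
| (U) $\Omega=\mathbb R^n$ | $1+\gamma-\beta$ | $1$ |
| (P) $\Omega$ polyhedral | $\gamma-\beta/2$ | $1$ |
| (C) $\Omega$ closed and convex | $\gamma-\beta/2$ | $\min\{1,\,3\gamma/2-\beta\}$ |

Let

$$\rho:=\min\{\gamma,1+\beta\},\qquad \nu:=\min\{\rho,2\lambda\}. \tag{4}$$

Under the error bound, local convergence is guaranteed in a class if and only if $\lambda>1/2$. In that case the distance to the solution set decreases with order $\nu$. The iterates themselves have Q-order $\rho\lambda$ if $\rho\lambda>1$, and need not converge Q-linearly if $\rho\lambda<1$. Neither order can be improved within the class.

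In particular, constraints are no longer harmless. For $\beta=3/2$ and $\gamma=5/4$ the unconstrained method converges locally, whereas one sign constraint can produce cycles. For $\beta=1$, the choice recommended in [1], the order of the distances is $\gamma$ in all classes. The guaranteed Q-order of the iterates, however, drops in class (C) as soon as $\gamma<4/3$. This happens already for a quadratic map on $\mathbb R^3$ and semialgebraic sets $\Omega$.

The closest earlier results besides [1] are the following. Fan and Pan [7] give an order for unconstrained problems in terms of the sizes of $\alpha$ and of an arbitrary $\pi$; see [15] for Hölderian error bounds. Inexact solutions of constrained subproblems are treated in [6,14], and inexact projections in [12]. Function values of adjustable accuracy are used in [3] for unconstrained least squares. For Newton's method at a nonsingular solution, the order $\gamma$ under (3) follows from [5]. We know of no earlier result that separates the three classes.

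Section 2 describes the method, and Sect. 3 estimates a single step. Such estimates do not give the exact orders when $\gamma>\beta$. The additional argument in Sect. 4 uses the direction from which the iterates approach their limit. Section 5 contains the matching examples.

Norms are Euclidean or spectral, $\mathscr B(z,r)$ is a closed ball, and $\mathrm N_\Omega(x)$ is the normal cone of $\Omega$ at $x$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A sequence $x^k\to\hat x$ has Q-order $\tau>1$ if $\|x^{k+1}-\hat x\|=O(\|x^k-\hat x\|^\tau)$.

## 2 Subproblems and method

Let $X^*$ be the solution set of (1) and fix $x^*\in X^*$. We put $d(x):=\operatorname{dist}[x,X^*]$ and denote by $\bar x$ any point of $X^*$ nearest to $x$. The first two assumptions are those of [1].

**Assumption 1** $H$ is differentiable with a locally Lipschitz continuous gradient $\nabla H:\mathbb R^n\to\mathbb R^{n\times m}$.

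**Assumption 2** For some $w>0$ and $\delta\in(0,1]$, the bound $w\,d(x)\le\|H(x)\|$ holds on $\Omega\cap\mathscr B(x^*,\delta)$.

Given $s\in\Omega\setminus X^*$ and errors $e\in\mathbb R^m$, $E\in\mathbb R^{n\times m}$, define

$$G:=\nabla H(s)+E,\qquad R(x):=H(s)+e+G^\top(x-s).$$

The subproblem is

$$\tfrac12\|R(x)\|^2+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega. \tag{5}$$

For $\alpha>0$ it has a unique solution $y\in\Omega$, characterized by

$$\bigl(GR(y)+\alpha(y-s)+\pi\bigr)^\top(z-y)\ge0\quad\text{for all }z\in\Omega. \tag{6}$$

The method starts at $x^0\in\Omega$. It stops if $x^k\in X^*$. Otherwise $x^{k+1}$ is the solution of (5) for $s=x^k$. The quantities $\alpha,e,E,\pi$ may be chosen anew in each step, subject to the next assumption. Throughout, $\beta\in(0,2]$ and $\gamma\in(1,2]$.

**Assumption 3** There are constants $\alpha_0,\alpha_1,c>0$ such that each step satisfies

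$$\alpha_0\|H(s)\|^\beta\le\alpha\le\alpha_1\|H(s)\|^\beta,$$

$$\|e\|\le c\|H(s)\|^\gamma,\qquad \|E\|\le c\|H(s)\|,\qquad \|\pi\|\le c\|H(s)\|^{1+\beta}.$$

Near $x^*$ this admits both of the rules

$$\alpha=\|H(s)\|^\beta\qquad\text{and}\qquad\alpha=\|H(s)+e\|^\beta. \tag{7}$$

The terms $E$ and $\pi$ only make the convergence theorem more general. They vanish in all our examples.

## 3 Estimates for a single step

Let $L$ be a Lipschitz constant of both $H$ and $\nabla H$ on $\mathscr B(x^*,\delta)$. The letter $C$ denotes constants that depend only on the problem, on $\beta,\gamma$, and on the constants in the assumptions. For a step from $s$ to $y$ we abbreviate

$$d:=d(s),\qquad h:=\|y-s\|,\qquad r:=R(y).$$

If $s\in\Omega\cap\mathscr B(x^*,\delta/2)$, then $d\le1$ and $wd\le\|H(s)\|\le Ld$. Hence $\alpha\asymp d^\beta$ and $\|\pi\|\le C\alpha d$. By Taylor's formula and $d^2\le d^\gamma$,

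$$\|R(z)-H(z)\|\le C\bigl(d^\gamma+\|z-s\|^2\bigr)\quad\text{for all }z\in\mathscr B(x^*,\delta). \tag{8}$$

**Lemma 1** *Under Assumptions 1–3, every step from $s\in\mathscr B(x^*,\delta/2)$ satisfies*

$$\tfrac12\|r\|^2+\alpha(s-y)^\top(z-y)\le C\bigl(d^{2\gamma}+\|z-s\|^4+\alpha d\|z-y\|\bigr) \tag{9}$$

*for all $z\in X^*\cap\mathscr B(x^*,\delta)$.*

*Proof* Since $G^\top(z-y)=R(z)-r$, inequality (6) reads

$$\|r\|^2+\alpha(s-y)^\top(z-y)\le r^\top R(z)+\pi^\top(z-y).$$

Now use $r^\top R(z)\le\frac12\|r\|^2+\frac12\|R(z)\|^2$ and (8) with $H(z)=0$. □

**Lemma 2** *Under Assumptions 1–3, there is $\delta_1\in(0,\delta/4]$ such that every step from $s\in\mathscr B(x^*,\delta_1)$ satisfies*

$$h\le C\bigl(d+d^{\gamma-\beta/2}\bigr), \tag{10}$$

$$\|r\|+d(y)\le C\bigl(d^\rho+h^2\bigr). \tag{11}$$

*Proof* Take $z=\bar s$ in (9). We have $(s-y)^\top(\bar s-y)\ge h^2-hd$ and $\|\bar s-y\|\le h+d$. Division by $\alpha$ gives

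$$h^2\le C(d^{2\gamma-\beta}+dh+d^2),$$

which implies (10).

Since $\gamma>\beta/2$, we can choose $\delta_1$ so that $y\in\mathscr B(x^*,\delta/2)$. Then $z=\bar y$ is allowed in (9). With $\|\bar y-s\|\le2h+d$ and $M:=d^\gamma+h^2+\alpha(h+d)$ we obtain

$$\|r\|^2\le C\bigl(M^2+M\,d(y)\bigr).$$

Assumption 2 and (8) give $w\,d(y)\le\|H(y)\|\le\|r\|+CM$. Therefore $S:=\|r\|+d(y)$ satisfies $S^2\le C(M^2+MS)$, and so $S\le CM$. Finally, (10) shows that $\alpha(h+d)\le C(d^{1+\beta}+d^{\gamma+\beta/2})\le Cd^\rho$. □

Without constraints, a gap in the singular values of the Jacobian improves (10). The use of singular values goes back to Fan and Yuan [8], and the gap is closely related to the constant rank theorem of Behling and Iusem [2].

**Lemma 3** *Let Assumptions 1–3 hold with $\Omega=\mathbb R^n$. After reducing $\delta_1$, every step from $s\in\mathscr B(x^*,\delta_1)$ satisfies $h\le C(d+d^{1+\gamma-\beta})$. If $\nabla H(x^*)$ has rank $m$, then $h\le Cd$.*

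*Proof* Let $J:=\nabla H(\bar s)^\top$ and let $u$ be a unit vector orthogonal to $\ker J$. For small $t>0$, let $z_t$ be a solution nearest to $\bar s+tu$. Then $\|z_t-\bar s\|\le2t$ and $J(z_t-\bar s)=O(t^2)$. Hence $(z_t-\bar s)/t$ has an accumulation point $p\in\ker J$ as $t\downarrow0$. Assumption 2 at $\bar s+tu$ yields

$$w\le w\|u-p\|\le\|Ju\|.$$

Thus the nonzero singular values of $J$ are at least $w$. Since $\|G^\top-J\|\le Cd$, each singular value $\sigma$ of $G$ satisfies $\sigma\le Cd$ or $\sigma\ge w/2$ if $\delta_1$ is small.

By (6),

$$y-s=(GG^\top+\alpha I)^{-1}\bigl(GG^\top(\bar s-s)-GR(\bar s)-\pi\bigr).$$

Together with (8), this gives

$$h\le d+\max_\sigma\frac{\sigma}{\sigma^2+\alpha}\,\|R(\bar s)\|+\frac{\|\pi\|}{\alpha}\le Cd+C(1+d^{1-\beta})d^\gamma .$$

If $\nabla H(x^*)$ has rank $m$, all singular values of $G$ are bounded away from zero, and the term $d^{1-\beta}$ does not occur. □

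## 4 Local convergence

Fix one of the classes (U), (P), (C) and a problem in it. Let $\lambda,\rho,\nu$ be given by Table 1 and (4). Define $\mu:=\lambda$ in class (U), and $\mu:=\min\{1,\gamma-\beta/2\}$ otherwise. Lemmas 2 and 3 show that $h\le Cd^\mu$.

We always have $\mu\le\lambda$. Strict inequality can occur only in classes (P) and (C), and it implies

$$\gamma>\beta,\qquad \gamma/2<\mu=\gamma-\beta/2<1,\qquad\rho=\gamma. \tag{12}$$

Consequently $\mu>1/2$ is equivalent to $\lambda>1/2$, and $\min\{\rho,2\mu\}=\nu$. Quantities belonging to the step from $x^k$ carry the index $k$.

**Lemma 4** *Let Assumptions 1–3 hold and let $\lambda>1/2$. There is $\delta_2>0$ such that every infinite sequence of the method with $x^0\in\Omega\cap\mathscr B(x^*,\delta_2)$ stays in $\mathscr B(x^*,\delta_1)$ and converges to some $\hat x\in X^*$. Moreover,*

$$d_{k+1}\le Cd_k^\nu\le\tfrac12d_k,\qquad \|x^k-\hat x\|\le Cd_k^\mu. \tag{13}$$

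*Proof* By (11), $d(y)\le Cd^\nu$. Since $\nu>1$, there is $\delta'\in(0,\delta_1]$ such that $Cd^\nu\le d/2$ for $s\in\mathscr B(x^*,\delta')$. As long as the iterates stay in this ball, their step lengths sum to at most $Cd_0^\mu/(1-2^{-\mu})$. For small $\delta_2$, induction shows that they never leave it. The sequence therefore converges to a solution. Summing the step lengths from index $k$ on gives the last estimate. □

The exponent $\mu$ in $h\le Cd^\mu$ cannot be raised for constrained problems, even on an orthant (Remark 1 below). Along a fixed sequence, however, it can. The reason is that a long step that ends close to the limit is parallel to a tangent of $X^*$, up to a vanishing angle. This tangent supplies better test points for (6) than $\bar s$ does.

**Lemma 5** *Every sequence in Lemma 4 satisfies $\|x^k-\hat x\|=O(d_k^\lambda)$, with a constant that may depend on the sequence.*

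*Proof* By (13) we may assume $\mu<\lambda$, so that (12) holds. Put $\varepsilon_k:=\|x^k-\hat x\|$ and $\ell_k:=d_k^{\gamma/2}$. From (11) and (12) we get

$$d_k+h_k=o(\ell_k),\qquad \|r^k\|=O(d_k^\gamma)=o(\alpha_k). \tag{14}$$

Suppose that $\varepsilon_k/d_k^\lambda$ is unbounded.

We first select steps that end close to the limit. Fix an integer $i\ge1$ with $\mu\nu^i\ge1$. By (13), $\varepsilon_{j+i}\le Cd_j\le Cd_j^\lambda$ for all $j$. Consider an index $j$ for which

$$\theta:=(d_j^\lambda/\varepsilon_j)^{1/(i+1)}$$

is small. Then $\varepsilon_{j+i}\le C\theta^{i+1}\varepsilon_j\le\theta^i\varepsilon_j$. Hence there is a first $k\in\{j,\dots,j+i-1\}$ with $\varepsilon_{k+1}\le\theta\varepsilon_k$. This index also satisfies

$$\varepsilon_k\ge\theta^i\varepsilon_j=\theta^{-1}d_j^\lambda\ge\theta^{-1}d_k^\lambda .$$

Since $\theta$ can be arbitrarily small, there is an infinite index set $K$ along which

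$$d_k^\lambda=o(\varepsilon_k),\qquad\varepsilon_{k+1}=o(\varepsilon_k). \tag{15}$$

In particular $d_k=o(\varepsilon_k)$. After thinning out $K$, there is a unit vector $u$ such that

$$\frac{x^k-\hat x}{\varepsilon_k}\to u,\qquad\frac{\bar x^k-\hat x}{\varepsilon_k}\to u,\qquad\frac{x^k-x^{k+1}}{\varepsilon_k}\to u. \tag{16}$$

All limits below are taken along $K$.

*Class (P).* Since $\|H(x^k)\|=o(\varepsilon_k)$, we have $\nabla H(\hat x)^\top u=0$. Hence $\|G_k^\top u\|\le C\varepsilon_k$. The vector $u$ is tangent to $\Omega$ at $\hat x$. For large $k$, each of the finitely many inequalities defining $\Omega$ that is active at $x^{k+1}$ is also active at $\hat x$. Thus $x^{k+1}+tu\in\Omega$ for small $t>0$. Inserting this point into (6) and using (14) gives

$$(x^k-x^{k+1})^\top u\le\frac{\|r^k\|\,\|G_k^\top u\|+\|\pi^k\|}{\alpha_k}\le o(\varepsilon_k)+Cd_k=o(\varepsilon_k).$$

This contradicts (16).

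*Class (C).* By (16), we can fix $b:=\bar x^j$ with $j\in K$ so large that $\Delta:=\|b-\hat x\|$ satisfies

$$0<\Delta\le\frac{w}{4L},\qquad u^\top(b-\hat x)\ge\tfrac34\Delta .$$

By convexity, $p^k:=\bar x^k+\ell_k(b-\bar x^k)$ lies in $\Omega\cap\mathscr B(x^*,\delta/2)$. Since $H$ vanishes at $\bar x^k$ and at $b$,

$$\|\nabla H(\bar x^k)^\top(b-\bar x^k)\|\le\tfrac L2\|b-\bar x^k\|^2 .$$

Taylor's formula then yields $\|H(p^k)\|\le L\ell_k\|b-\bar x^k\|^2$. By Assumption 2, a solution $z^k$ nearest to $p^k$ satisfies $\|z^k-p^k\|\le(\Delta/4+o(1))\ell_k$. Moreover, by (14),

$$z^k-x^{k+1}=\ell_k(b-\hat x)+(z^k-p^k)+o(\ell_k).$$

Thus $\|z^k-x^{k+1}\|$ and $\|z^k-x^k\|$ are $O(\ell_k)$, and (16) gives

$$(x^k-x^{k+1})^\top(z^k-x^{k+1})\ge\bigl(\Delta/2-o(1)\bigr)\varepsilon_k\ell_k .$$

Now (9) with $z=z^k$ shows that $\alpha_k\varepsilon_k\ell_k=O(d_k^{2\gamma}+\alpha_kd_k\ell_k)$. This means

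$$\varepsilon_k=O\bigl(d_k^{3\gamma/2-\beta}+d_k\bigr)=O(d_k^\lambda),$$

contrary to (15). □

The length $\ell_k$ balances the data error against the Taylor remainder. The same device underlies Glaeser's gradient inequality for nonnegative functions [11].

**Theorem 1** *Let a problem in class* (U), (P) *or* (C) *and the method satisfy Assumptions 1–3, and let $\lambda>1/2$. If $x^0\in\Omega$ is sufficiently close to $x^*$, then the method either stops at a solution or converges to some $\hat x\in X^*$ with*

$$d(x^{k+1})=O\bigl(d(x^k)^\nu\bigr),\qquad\|x^{k+1}-\hat x\|=O\bigl(\|x^k-\hat x\|^{\rho\lambda}\bigr).$$

*The constant in the second estimate may depend on the sequence. If $\Omega=\mathbb R^n$ and $\nabla H(x^*)$ has rank $m$, the conclusions hold with $\lambda:=1$ for all $\beta\in(0,2]$ and $\gamma\in(1,2]$.*

*Proof* Convergence and the first estimate are in Lemma 4. Let $\varepsilon_k:=\|x^k-\hat x\|$. Since $d_k\le\varepsilon_k$, $h_k\le\varepsilon_k+\varepsilon_{k+1}$ and $\rho\le2$, estimate (11) gives $d_{k+1}=O(\varepsilon_k^\rho+\varepsilon_{k+1}^2)$. By Lemma 5,

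$$\varepsilon_{k+1}=O(\varepsilon_k^{\rho\lambda})+O(\varepsilon_{k+1}^{2\lambda}).$$

The last term is $o(\varepsilon_{k+1})$, which proves the second estimate. In the full rank case, Lemma 3 allows the same argument with $\mu=\lambda=1$. □

For $\gamma=2$ we have $\lambda=1$ and $\rho=\min\{1+\beta,2\}$ in every class. Hence Theorem 1 contains [1, Theorem 1].

## 5 Sharpness of the convergence orders

Fix either of the rules (7). By a *run* we mean an infinite sequence generated with this rule, with $E=0$ and $\pi=0$, and with errors $e$ that satisfy (3) for some $c$. We shall prescribe the iterates first and determine the errors afterwards.

**Lemma 6** *Let $M>0$, $s,y\in\Omega$ and $D:=\|H(s)\|>0$ satisfy $10MD^{\gamma-1}\le1$. Suppose that*

$$\|H(s)+\nabla H(s)^\top(y-s)\|\le MD^\gamma \tag{17}$$

*and that, for some $q\in\mathbb R^m$,*

$$s-y\in\nabla H(s)q+\mathrm N_\Omega(y),\qquad\|q\|\le MD^{\gamma-\beta}. \tag{18}$$

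*Then there is $e$ with $\|e\|\le5MD^\gamma$ such that $y$ solves* (5) *with $E=0$, $\pi=0$ and $\alpha$ given by the chosen rule. Moreover, $D^\beta/4\le\alpha\le4D^\beta$.*

*Proof* For $\alpha\in[D^\beta/4,4D^\beta]$ put

$$e(\alpha):=\alpha q-H(s)-\nabla H(s)^\top(y-s).$$

Then $R(y)=\alpha q$, and (18) implies (6). Also $\|e(\alpha)\|\le5MD^\gamma\le D/2$. For the first rule take $\alpha=D^\beta$. For the second rule, note that $\alpha\mapsto\|H(s)+e(\alpha)\|^\beta$ maps the interval continuously into itself and so has a fixed point. □

We call the vector in (17) the *linearized residual*.

*Remark 1* Let $\gamma<1+\beta/2$, $H(x):=x_3-x_1x_2$ and $\Omega:=\mathbb R^3_+$. Assumption 2 holds at $0$ with $w=1$. For small $\eta>0$, Lemma 6 applies to

$$s=(0,\eta^{\beta/2},\eta),\qquad y=(\eta^{\gamma-\beta/2},\eta^{\beta/2},0),\qquad q=\eta^{\gamma-\beta}.$$

Here $d\asymp\eta$ and $h\ge\eta^{\gamma-\beta/2}$. So (10) is sharp, and Lemma 5 cannot be obtained from a better uniform bound on the step length.

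In Examples 1–5 we write $x=(v,u)\in\mathbb R\times\mathbb R^{n-1}$ and $a:=(1,0,\dots,0)^\top$. All of them have the structure

$$H_i(v,u)=u_i-g_i(v)\quad(i=1,\dots,n-1),\qquad g_1(v)=-v^2,\qquad g(0)=g'(0)=0, \tag{19}$$

and $X^*$ is the graph of $g$. Hence Assumption 2 holds at $x^*=0$ with $w=1$. If a step to $y$ changes $v$ by $t$, the first component of the linearized residual is $H_1(y)-t^2$.

We begin with two examples of cycling.

*Example 1 (class* (U), *$\gamma\le\beta-1/2$).* Let $\Omega:=\mathbb R^2$ and

$$H(v,u):=(u+v^2)\,(1,v)^\top,\qquad\text{so that}\qquad\nabla H(x)(-v,1)^\top=H_1(x)\,a. \tag{20}$$

For small $v\ne0$ take $s=(v,3v^2)$ and $y=(-v,3v^2)$. Then $D\asymp v^2$. The linearized residual is $(0,-8v^3)^\top$, and $s-y=\nabla H(s)q$ with $q=(-v,1)^\top/(2v)$. Since $\gamma\le3/2$ and $\gamma-\beta\le-1/2$, conditions (17) and (18) hold with $M$ independent of $v$. This is true for both signs of $v$, so $s,y,s,y,\dots$ is a run.

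*Example 2 (class* (P), *$\gamma\le(1+\beta)/2$).* Here $\beta>1$. Let $n=3$, $m=2$, $\Omega:=\{x\mid u_2\ge0\}$ and

$$g_2(v):=|v|^{1+\beta}\bigl(1-\sin((2+\beta)\ln|v|)\bigr),\qquad g_2(0):=0 .$$

This function is nonnegative and twice continuously differentiable. There are arbitrarily small $|v|$ with $\cos((2+\beta)\ln|v|)=1$. For these,

$$g_2(v)=|v|^{1+\beta},\qquad v\,g_2'(v)=-|v|^{1+\beta}.$$

Take $s=(v,3v^2,0)$ and $y=(-v,3v^2,0)$. Then $D\asymp v^2$, and the linearized residual is $(0,-3|v|^{1+\beta})^\top$. With $q:=(0,2|v|^{1-\beta})^\top$ we have

$$s-y-\nabla H(s)q=(0,0,-q_2)^\top\in\mathrm N_\Omega(y).$$

Both (17) and (18) follow from $2\gamma\le1+\beta$, with $M$ independent of $v$. Again $s,y,s,y,\dots$ is a run.

The slowly convergent runs share one construction. Let $\kappa\in(1/2,1)$ with $\kappa\ge\gamma-\beta$. Starting from a small $\eta_0\in(0,1)$, define

$$\eta_{k+1}:=t_k^2+\eta_k^\gamma,\qquad v_k:=-\sum_{j\ge k}t_j,$$

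where $t_k$ follows one of two patterns:

- (A) $t_k:=\eta_k^\kappa$ for all $k$;
- (B) $t_k:=\eta_k$ for even $k$, and $t_k:=\eta_k^\kappa$ for odd $k$.

If $\eta_0$ is small enough, then $\eta_{k+1}\le\eta_k/2$ for all $k$. In both patterns,

$$\eta_k\le t_k\le\eta_k^\kappa,\qquad t_{k+2}\le t_k,\qquad|v_k|=O(\eta_k^\kappa). \tag{21}$$

**Lemma 7** *Let $H$ satisfy Assumption 1 and* (19). *Suppose that, for large $k$, points $x^k=(v_k,u^k)\in\Omega$ have the following properties:*

(i) *$\|H(x^k)\|\asymp\eta_k$;*

(ii) *the linearized residual of the step from $x^k$ to $x^{k+1}$ is $O(\eta_k^\gamma)$;*

(iii) *$-a\in\nabla H(x^k)p^k+\mathrm N_\Omega(x^{k+1})$ for some $p^k$ with $t_k\|p^k\|=O(\eta_k^{\gamma-\beta})$.*

*Then a tail of $\{x^k\}$ is a run that converges to $0$. In pattern* (A),

$$\|H(x^{k+1})\|\asymp\|H(x^k)\|^{\min\{\gamma,2\kappa\}}.$$

*In pattern* (B), *along even $k$,*

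$$\liminf\frac{\|x^{k+1}\|}{\|x^k\|^{\gamma\kappa}}>0\quad\text{if }\gamma\kappa\ge1,\qquad\quad\lim\frac{\|x^{k+1}\|}{\|x^k\|}=1\quad\text{if }\gamma\kappa<1 .$$

*Proof* By (i) and (19), $u^k=g(v_k)+O(\eta_k)$. Hence $\|x^k\|=O(|v_k|+\eta_k)\to0$ and $u^k-u^{k+1}=O(t_k)$. Let $\tilde q^k\in\mathbb R^m$ be $u^k-u^{k+1}$, extended by zeros if $m>n-1$. Then

$$x^k-x^{k+1}=\nabla H(x^k)\tilde q^k-\chi_ka,\qquad\chi_k:=t_k-g'(v_k)^\top(u^k-u^{k+1}).$$

Since $g'(0)=0$, we have $\chi_k=(1+o(1))t_k>0$ for large $k$. By (iii) and $\kappa\ge\gamma-\beta$, the vectors $q^k:=\tilde q^k+\chi_kp^k$ satisfy (18) with a fixed $M$. Condition (17) follows from (i) and (ii). So Lemma 6 applies to all late steps.

The assertion on pattern (A) follows from (i). In pattern (B) with even $k$, we have $\eta_k^\gamma\le\eta_{k+1}\le2\eta_k^\gamma$. Therefore

$$\|x^{k+1}\|\ge t_{k+1}\ge\eta_k^{\gamma\kappa},\qquad\|x^k\|=O(\eta_k+\eta_k^{\gamma\kappa}),\qquad\|x^{k+1}-x^k\|=O(\eta_k).$$

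The first two relations settle the case $\gamma\kappa\ge1$. The first and the third settle the case $\gamma\kappa<1$. □

*Example 3 (class* (U), *$1/2<\lambda<1$).* Let $\kappa:=\lambda=1+\gamma-\beta$. Take $H$ from (20) and $x^k:=(v_k,\eta_k-v_k^2)$. Property (i) is clear. The linearized residual is

$$(\eta_k^\gamma,\ v_k\eta_k^\gamma+\eta_kt_k)^\top,$$

and $\eta_kt_k\le\eta_k^{2+\gamma-\beta}\le\eta_k^\gamma$. This gives (ii). By (20), property (iii) holds with $p^k:=(v_k,-1)^\top/\eta_k$.

*Example 4 (class* (P), *$\gamma\le\beta$ and $1/2<\lambda<1$).* Let $\kappa:=\lambda=\gamma-\beta/2$, $n=4$, $m=3$ and $\Omega:=\{x\mid u_2\ge0,\ u_3\ge0\}$. Put

$$\sigma_k:=t_k\eta_k^{\beta-\gamma}\le\min\{t_k,\eta_k^{\beta/2}\}.$$

Choose a smooth function $\varphi\ge0$ with support in $(-1/2,1/2)$ and $\varphi'(0)=1$. Define

$$g_i(v):=\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\sigma_k^2\,\varphi\Bigl(\frac{v-v_k}{\sigma_k}\Bigr),\qquad i=2,3 .$$

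The term with index $k$ is supported in $(v_k-t_k/2,v_k+t_k/2)$. By (21), these intervals are disjoint for indices of equal parity. Each series converges uniformly together with its derivative, and the second derivatives of its partial sums are bounded by $\max|\varphi''|$. Hence $g_i$ is nonnegative and has a Lipschitz continuous derivative.

The interval with index $k$ contains neither $0$ nor any $v_j$ with $j>k$. Consequently (19) holds, and

$$g_i(v_k)=O(\eta_k^\beta),\qquad g_i'(v_k)=O(\eta_k^{\beta/2}).$$

Let $x^k:=(v_k,\eta_k-v_k^2,0,0)$. Since $\beta\ge\gamma>1$, property (i) holds. The linearized residual has the components $\eta_k^\gamma$ and $-g_i(v_k)-g_i'(v_k)t_k=O(\eta_k^\gamma)$, $i=2,3$. This gives (ii).

For (iii), choose $i\in\{2,3\}$ with the parity of $k$. Then $g_i'(v_k)=\sigma_k$, so $\nabla H_i(x^k)=-\sigma_ka+b_i$, where $b_i$ is the unit vector of the coordinate $u_i$. Since $-b_i\in\mathrm N_\Omega(x^{k+1})$, the inclusion in (iii) holds with $\|p^k\|=1/\sigma_k$. Finally, $t_k/\sigma_k=\eta_k^{\gamma-\beta}$.

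The last example separates class (C) from class (P). It covers the choice $\beta=1$.

*Example 5 (class* (C), *$\gamma>\beta$ and $\lambda=3\gamma/2-\beta<1$).* Let

$$H(v,u_1,u_2):=(u_1+v^2,\ u_2)^\top .$$

For an integer $N\ge2$ define

$$P(x,\xi):=\xi^{2N}+2v\xi^N-u_2\xi-u_1=(\xi^N+v)^2-H_1(x)-\xi H_2(x), \tag{22}$$

$$\Omega:=\{x\in\mathbb R^3\mid P(x,\xi)\ge0\text{ for all }\xi\in\mathbb R\}.$$

Since $P$ is affine in $x$, the set $\Omega$ is closed and convex. It is semialgebraic, and by (22) it contains all zeros of $H$. Put

$$\vartheta:=\frac N{2N-1},\qquad\kappa:=\gamma-\beta+\gamma\vartheta .$$

Then $\kappa>\gamma\vartheta>\gamma/2$, and $\kappa\downarrow\lambda$ as $N\to\infty$. We take $N$ so large that $\kappa<1$.

Let $\xi_k:=\eta_k^{1/(2N-1)}$. From (21) and $\eta_{k+1}\ge\eta_k^\gamma$ we obtain

$$|v_k|=o(\eta_k^{\gamma\vartheta}),\qquad\eta_k^{\gamma\vartheta}\le\xi_{k+1}^N\le\xi_k^N. \tag{23}$$

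Define $x^k=(v_k,u^k)$ by requiring that $\xi\mapsto H_1(x^k)+\xi H_2(x^k)$ be the tangent of $\xi\mapsto(\xi^N+v_k)^2$ at $\xi_k$. By (23),

$$H_2(x^k)=(2N+o(1))\,\xi_k^{2N-1},\qquad H_1(x^k)=(1-2N+o(1))\,\xi_k^{2N}. \tag{24}$$

This proves (i).

Next we show that $x^k\in\Omega$. The polynomial $P(x^k,\cdot)$ has a double zero at $\xi_k$. Hence

$$\xi_k^{-2N}P(x^k,\xi_k\zeta)=(\zeta-1)^2Q_k(\zeta)$$

with a monic polynomial $Q_k$ of degree $2N-2$. By (23) and (24), its coefficients converge to those of

$$Q(\zeta):=\frac{\zeta^{2N}-1-2N(\zeta-1)}{(\zeta-1)^2}.$$

The polynomial $Q$ has no real zero, because $\zeta^{2N}$ is strictly convex and $Q(1)=N(2N-1)$. By continuity of the roots, $Q_k>0$ on $\mathbb R$ for large $k$. Thus $x^k\in\Omega$.

The linearized residual equals $H(x^{k+1})-(t_k^2,0)^\top=O(\eta_{k+1})$. Since $2\kappa>\gamma$, we have $\eta_{k+1}\le2\eta_k^\gamma$, and (ii) follows.

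The affine function $P(\cdot,\xi_{k+1})$ is nonnegative on $\Omega$ and vanishes at $x^{k+1}$. Its negative gradient therefore belongs to $\mathrm N_\Omega(x^{k+1})$. This vector is

$$(-2\xi_{k+1}^N,\,1,\,\xi_{k+1})^\top=\nabla H(x^k)(1,\xi_{k+1})^\top-\sigma_ka,\qquad\sigma_k:=2(\xi_{k+1}^N+v_k).$$

By (23), $\sigma_k\ge\eta_k^{\gamma\vartheta}$ for large $k$. So (iii) holds with $p^k:=-(1,\xi_{k+1})^\top/\sigma_k$, because $t_k/\sigma_k\le\eta_k^{\kappa-\gamma\vartheta}=\eta_k^{\gamma-\beta}$.

**Theorem 2** *Fix $\beta\in(0,2]$, $\gamma\in(1,2]$, $c>0$, one of the rules* (7), *and one of the classes* (U), (P), (C). *Each of the following statements holds for some problem in this class that satisfies Assumptions 1 and 2 at $x^*=0$. The runs satisfy* (3) *with the given $c$.*

(a) *If $\lambda\le1/2$, every neighborhood of $x^*$ contains a run of period two.*

(b) *If $\lambda>1/2$, there is a run converging to $x^*$ with $d(x^{k+1})\asymp d(x^k)^\nu$.*

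(c) *If $\lambda>1/2$, $\rho\lambda\ge1$, and $\tau>\rho\lambda$ is given in advance, there is a run converging to $x^*$ that does not have Q-order $\tau$.*

(d) *If $\lambda>1/2$ and $\rho\lambda<1$, there is a run converging to $x^*$ with*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\ge1 .$$

*Proof* We first disregard the value of $c$.

In class (U), $\lambda\le1/2$ means $\gamma\le\beta-1/2$. In classes (P) and (C) it means $\gamma\le(1+\beta)/2$. Hence (a) follows from Examples 1 and 2.

If $\lambda=1$, then $\nu=\rho\lambda=\rho>1$. Take $H(x)=x$ on $\Omega=\mathbb R$, which belongs to all three classes. For small $s>0$ and $e=-s^\gamma$, the next iterate is $(\alpha s+s^\gamma)/(1+\alpha)\asymp s^\rho$. This proves (b) and (c) in this case.

Let $1/2<\lambda<1$. Table 1 shows that $\gamma<1+\beta$, so $\rho=\gamma$. Use Example 3 in class (U). In the other classes use Example 4 if $\gamma\le\beta$. The case $\gamma>\beta$ occurs only in class (C), where we use Example 5. In each case $\min\{\gamma,2\kappa\}=\nu$, so pattern (A) gives (b). Pattern (B) gives (c) and (d). In Example 5 we choose $N$ so large that $\gamma\kappa<\tau$ or $\gamma\kappa<1$, respectively.

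It remains to adjust $c$. For $\omega>0$ put $b:=\omega^{1-\beta/2}$. Replace $H$ by $x\mapsto\omega H(x/b)$, the set $\Omega$ by $b\Omega$, the iterates by $bx^k$, and the errors by $\omega e^k$. Under either rule, the objective in (5) is multiplied by $\omega^2$, so runs are mapped to runs. The constant in (3) is multiplied by $\omega^{1-\gamma}$, which tends to zero as $\omega\to\infty$. □

Tails of runs are runs. The runs in (b)–(d) can therefore be started arbitrarily close to $x^*$.

## 6 Final remarks

In Examples 2, 4 and 5, the Jacobian has full rank and every zero of $H$ belongs to $\Omega$. Deleting the constraints leaves the solution set unchanged, and Theorem 1 then gives the Q-order $\gamma$ for all admissible errors. The cycles and the loss of order in these examples are thus caused by redundant constraints.

For $\beta=1$, the exponent $\rho\lambda$ in class (C) equals $\min\{\gamma,\gamma(3\gamma/2-1)\}$. It is smaller than $\gamma$ for $\gamma<4/3$ and smaller than $1$ for $\gamma<(1+\sqrt7)/3\approx1.215$. For $\gamma=1.1$, Q-linear convergence fails in Example 5 already with $N=2$, where $\Omega$ is a set of nonnegative quartic polynomials.

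The theorems also show how to choose $\beta$. For $\gamma<2$, the Q-order $\gamma$ is guaranteed precisely if $\beta\ge\gamma-1$ and

$$\beta\le\gamma\ \text{ in class (U)},\qquad\beta<\gamma\ \text{ in class (P)},\qquad\beta\le3\gamma/2-1\ \text{ in class (C)}.$$

Suppose one value of $\beta$ is to guarantee Q-superlinear convergence for every $\gamma\in(1,2]$. The largest such value is $1$ in classes (U) and (P), but only $1/2$ in class (C).

Our lower bounds concern worst-case errors in the subproblems (5). They make no claim about random errors or about other subproblems. We have not tried to enlarge the admissible Jacobian error. Finally, in class (C) with $\gamma>\beta$ and $\rho\lambda=1$, Theorem 2 excludes every guaranteed Q-order above one, but leaves open whether convergence is always Q-superlinear.
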